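# The Exact Failure Exponent of Two-Iteration Bit Flipping on Random Quasi-Cyclic MDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chosen-ciphertext security of cryptosystems built on quasi-cyclic moderate-density parity-check (QC-MDPC) codes depends on the decoding failure rate (DFR) averaged over the private key and the error. Available estimates of this average for multi-iteration decoders rely on independence assumptions. We determine its exponent for two iterations without such assumptions. We consider codes of length $n$ with a fixed number $n_0\ge2$ of uniformly random circulant blocks, where the column weight $v$ and the error weight are both $\Theta(\sqrt n)$. As $n\to\infty$, two iterations of parallel bit flipping with majority thresholds fail with probability
$$\exp\big(-(1+o(1))\,v\ln\ln\ln\ln n\big),$$
and no rule for choosing thresholds above $v/2$ has a better exponent. In particular, the DFR is $2^{-\omega(\sqrt n)}$ even if no key is rejected. On Gallager's regular ensemble with the same parameters, the same decoder fails with probability $\exp(-\Omega(v\ln n))$. No fixed number of iterations closes this gap: for all thresholds above $v/2$, the quasi-cyclic DFR is at least $\exp(-(1+o(1))v\ln\ln n)$. The results are asymptotic and neither certify nor refute a concrete parameter set.

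**Index Terms.** QC-MDPC codes, decoding failure rate, parallel bit-flipping decoder, weak keys, large deviations, code-based cryptography.

## I. Introduction

Codes with a sparse parity-check matrix can be decoded by repeatedly flipping the bits that take part in many unsatisfied checks, as proposed by Gallager [2]. When the matrix consists of circulant blocks of weight $\Theta(\sqrt n)$, it can also serve as a compact private key. This is the design of QC-MDPC encryption [3], BIKE [4] and LEDAcrypt [5], where decryption decodes an error of weight $\Theta(\sqrt n)$.

Decoding failures leak information about the key [6]. Proofs of chosen-ciphertext (IND-CCA2) security at a level of $\kappa$ bits therefore ask for a failure probability of at most $2^{-\kappa}$ [7]. That probability includes key generation, so a very small family of bad keys can determine it. Since $\kappa=\Theta(\sqrt n)$, the question concerns events far too rare to simulate.

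Tillich [8] proved that one majority iteration corrects every error of weight up to $\Theta(\sqrt n\ln\ln n/\ln n)$ on a typical regular code. He reached weight $\Theta(\sqrt n)$ with two iterations, assuming independent checks and independent decisions. Santini et al. [9] gave an assumption-free, code-specific bound for one iteration. Annechini, Barenghi and Pelosi [1] derived a two-iteration estimate for regular codes, under an independence assumption which they argue to be conservative. They applied it to the quasi-cyclic codes of LEDAcrypt and proposed the same decoder for BIKE. With Perriello, they later gave a three-iteration model for QC-MDPC codes [10].

Other work studies effects of the circulant structure. Vasseur [11] identified near-codewords, which govern the error floor in the Markov models of Arpin et al. [12] and are targeted by the decoder of Baldelli et al. [13]. Keys with many repeated differences were studied in [14], [15]. The work closest to our lower bounds is that of Wang, Wang and Wang [16]. They introduced keys and errors that *gather* in a short interval, and combined counting with simulation to show that the DFR estimates for BIKE were optimistic. Bombar, Resch and Wiedijk [17] showed that quasi-cyclic noise can be statistically far from independent noise. To our knowledge, the order of the logarithm of the key-averaged DFR was not known for the two-iteration decoder.

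**Contribution.** We fix the number $n_0\ge2$ of circulant blocks, let the column weight $v$ and the error weight $t$ be $\Theta(\sqrt n)$ with arbitrary constants, and draw the key and the error uniformly. As in [1], all thresholds exceed $v/2$. Our main result, Theorems 1 and 2, is that two majority iterations have
$$\ln\mathrm{DFR}=-(1+o(1))\,v\ln\ln\ln\ln n .$$
The lower bound on the DFR holds for every threshold rule, even one that knows the error.

Thus, for all sufficiently large $\kappa$, the decoder of [1] with majority thresholds meets the requirement $\mathrm{DFR}\le2^{-\kappa}$, with no modeling assumption and no key rejection. On the other hand, regular codes have $\ln\mathrm{DFR}=-\Omega(v\ln n)$ (Proposition 6), so using them as a model overstates the exponent by an unbounded factor. Theorem 3 shows that an unbounded gap remains for every fixed number of iterations. It also shows that errors with $\Theta(v)$ positions on a near-codeword, which have probability $\exp(-\Theta(v\ln n))$, are asymptotically not the main source of failures of these decoders.

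The upper bound follows the plan of [8]: the first iteration leaves few errors, and the second removes any small set of errors. The new part is an unconditional analysis of the first iteration. It uses the minimax proof of the dense model theorem [18], [19] and a replacement argument in the style of Lindeberg. The lower bounds combine gathering [16] and arithmetic progressions in the key [14], [15] with, for Theorem 3, the squaring identity behind near-codewords [11].

## II. Preliminaries

**Notation.** Fix $n_0\ge2$ and $0<c<C$. Let $n=n_0p$ and $c\sqrt n\le v,t\le C\sqrt n$. The block size $p$ may be prime, but need not be. We always take $n$ large. Implied constants depend only on $n_0,c,C$ and the number of iterations. We write
$$L_1=\ln n,\qquad L_{i+1}=\ln L_i .$$
Let $G=\mathbb Z/p\mathbb Z$. Intervals are sets of integers, reduced modulo $p$. For real functions on $G$, put
$$\langle f,g\rangle=\sum_xf(x)g(x),\qquad \hat f(\xi)=\sum_xf(x)e^{-2\pi\mathrm i\xi x/p},\qquad \|f\|_{\mathrm F}=\max_\xi|\hat f(\xi)|.$$

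The *key* consists of independent uniform $v$-subsets $A_0,\dots,A_{n_0-1}$ of $G$. A *position* is a pair $(b,j)$ with $0\le b<n_0$ and $j\in G$. The checks are indexed by $G$, and position $(b,j)$ is involved in the checks $j+A_b$. The error support $E$ is a uniform $t$-subset of the positions, independent of the key.

The decoder keeps an estimate of the error, initially zero. The set $D$ of *discrepancies* between the estimate and the error is thus initially $E$. A check is *unsatisfied* if it involves an odd number of elements of $D$, and $\mathtt{upc}_z$ is the number of unsatisfied checks involving $z$. Iteration $r$ chooses a threshold $\mathtt{th}_{(r)}\in(v/2,v]$ and simultaneously flips all positions with $\mathtt{upc}_z\ge\mathtt{th}_{(r)}$. The *majority* threshold is $\lceil(v+1)/2\rceil$. The DFR is the probability, over the key and $E$, that $D\neq\emptyset$ at the end.

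For $z=(b,j)$ and $a\in A_b$, let $\chi_D(z,a)$ be $+1$ or $-1$ according as check $j+a$ involves an even or an odd number of elements of $D\setminus\{z\}$. Put $\Sigma_D(z)=\sum_{a\in A_b}\chi_D(z,a)$. Then
$$\mathtt{upc}_z=\frac{v+\Sigma_D(z)}2\ \text{ if }z\in D,\qquad \mathtt{upc}_z=\frac{v-\Sigma_D(z)}2\ \text{ if }z\notin D. \tag{1}$$
Hence a majority iteration leaves no discrepancy at $z$ if $\Sigma_D(z)>0$.

We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [20]. We also use McDiarmid's inequality [21]: if changing one of $m$ independent arguments changes a function by at most $\beta$, then it deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/(m\beta^2))$. All random subsets are regarded as drawn one element at a time.

**Lemma 1.** *Draw $x_1,\dots,x_m$ without replacement from a set $S$ with $|S|\ge2m$. Let $B_s\subseteq S$ be determined by $x_1,\dots,x_{s-1}$, with $|B_s|\le\theta|S|$ and $\theta\le1/2$. The probability that $x_s\in B_s$ for at least $u$ indices is at most $2^m(2\theta)^u$.*

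*Proof.* Each event $x_s\in B_s$ has probability at most $2\theta$ given the past. Take a union bound over the sets of $\lceil u\rceil$ indices. ∎

## III. Upper Bound on the Decoding Failure Rate

We first approximate the key by a bounded density, after discarding a small part of it. We then show that small parts of the key and of the error influence few of the checks under consideration. With these tools, we compare the average of $\chi_E$ over many positions with a positive quantity, and conclude that the first iteration leaves few discrepancies.

Throughout this section,
$$k=\lceil v/L_1\rceil,\qquad \eta=L_1^{-1/2},\qquad \delta=L_2^{-1/2},\qquad K=v^{1/50}.$$
An event is *negligible* if its probability is $\exp(-\Omega(v\sqrt{L_2}))$. A union of $e^{O(v)}$ such events, with uniform constants, is negligible. Note that there are $e^{O(v)}$ sets of at most $n_0k$ positions.

### A. Modeling the Key with a Bounded Density

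Call $\phi:G\to[0,Kv/p]$ *admissible* if $\sum_x\phi(x)\le v$.

**Proposition 1.** *There is a set $\Phi$ of $e^{o(v)}$ admissible functions, depending only on $p$ and $v$, with the following property. Outside a negligible event, for every $b$ there are $A_b^*\subseteq A_b$ and $\phi_b\in\Phi$ such that*
$$|A_b^*|\le2\eta v,\qquad \|\mathbf 1_{A_b\setminus A_b^*}-\phi_b\|_{\mathrm F}=O(v^{3/4}). \tag{2}$$

*Proof.* An admissible $\phi$ has $\sum_\xi|\hat\phi(\xi)|^2=p\sum_x\phi(x)^2\le Kv^2$. So at most $K\sqrt v$ of its Fourier coefficients exceed $v^{3/4}$ in modulus. Record their frequencies and their values rounded to Gaussian integers. There are $e^{o(v)}$ records, and two functions with the same record are within $2v^{3/4}$ in $\|\cdot\|_{\mathrm F}$. Let $\Phi$ contain one admissible function for each record. It now suffices to obtain (2) with any admissible function.

Let $\mathcal F$ be the convex hull of the functions $\pm\cos(2\pi\xi x/p)$ and $\pm\sin(2\pi\xi x/p)$, $\xi\in G$. Let $\mathcal F'$ consist of the averages of $\lceil v^{2/3}\rceil$ of these generators, with repetition. Then $|\mathcal F'|=e^{o(v)}$. By random sampling and Hoeffding's inequality, each $f\in\mathcal F$ is within $v^{-1/4}$ of some $f'\in\mathcal F'$ at every point.

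For $f'\in\mathcal F'$, fix a set $T(f')$ of $\lceil p/K\rceil$ points where $f'$ is largest. Write $A=A_b$. By Lemma 1, outside a negligible event, $|A\cap T(f')|\le\eta v$ for all $f'$. Assume this holds.

Consider the compact convex set of pairs $(\phi,\nu)$ with $\phi$ admissible, $0\le\nu\le\mathbf 1_A$ and $\sum\nu\le\eta v$. Given $f\in\mathcal F$, take $f'$ as above, put $T=T(f')$, and choose
$$\nu=\mathbf 1_{A\cap T},\qquad \phi=\frac{|A\setminus T|}{|T|}\,\mathbf 1_T .$$
Then $\langle f',\mathbf 1_A-\nu-\phi\rangle\le0$, and so $\langle f,\mathbf 1_A-\nu-\phi\rangle\le2v^{3/4}$. By the minimax theorem, one pair $(\phi,\nu)$ satisfies the last inequality for all $f\in\mathcal F$. Thus $\|\mathbf 1_A-\nu-\phi\|_{\mathrm F}\le4v^{3/4}$.

Finally, put each $a$ in $A_b^*$ independently with probability $\nu(a)$. By Hoeffding's inequality, some outcome has $\|\mathbf 1_{A_b^*}-\nu\|_{\mathrm F}\le v^{3/4}$. The coefficient at $\xi=0$ then gives $|A_b^*|\le2\eta v$. ∎

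### B. Influence of Small Parts of the Key and of the Error

Fix a block $b$ and a set $J\subseteq G$. A *collision* of a pair $(j,a)\in J\times A_b$ is a triple $(b',i,a')$ with
$$a'\in A_{b'},\qquad (b',i)\ne(b,j),\qquad i+a'=j+a.$$
Given a set $D$ of positions and subsets $E^*\subseteq E$ and $A_{b'}^*\subseteq A_{b'}$, call the collision *special* if $(b',i)\in D\cup E^*$, or if $(b',i)\in E$ and $a'\in A^*_{b'}$.

**Proposition 2.** *Outside a negligible event, the following holds for all $b$ and all choices with $1\le|J|\le k$, $|D|\le n_0k$, $|E^*|\le\eta t$ and $|A_{b'}^*|\le2\eta v$. At most $4\delta|J|v$ pairs in $J\times A_b$ have a special collision.*

*Proof.* Condition on $E$. Fix $b,J,D,E^*$ and the indices of the draws that form the sets $A_{b'}^*$. There are $e^{O(v)}$ choices.

Reveal the other blocks, and then the elements $a_1,\dots,a_v$ of $A_b$ in order. Let $Z_s$ be the set of sums $i+a'$ for which $a'\in A_{b'}$ is revealed before $a_s$ and $(b',i,a')$ meets the condition defining "special". Then
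$$|Z_s|\le(n_0k+\eta t)v+2\eta vt=O(\eta p).$$
The set $B_s=\{y:|(J+y)\cap Z_s|>\delta|J|\}$ has size at most $|Z_s|/\delta$. By Lemma 1, the probability that $a_s\in B_s$ for $\delta v$ or more indices is at most
$$2^v\,O(\eta/\delta)^{\delta v}=\exp(-\Omega(v\sqrt{L_2})).$$
Otherwise, at most $2\delta|J|v$ pairs $(j,a_s)$ satisfy $j+a_s\in Z_s$.

Repeat the argument with $A_b$ revealed in reverse order. A collision with $b'=b$ has $a'\ne a$, so each special collision is found in one of the two passes. ∎

### C. First Iteration of the Bit-Flipping Decoder

Given sets $A_b^*$ and functions $\phi_b$, define for each position $z=(b,i)$
$$\alpha_z(x)=\mathbf 1_{A_b\setminus A_b^*}(x-i),\qquad \phi_z(x)=\phi_b(x-i).$$
Put $\Lambda=\sum_{z\in E}\phi_z$, and $\Lambda^*=\sum_{z\in E^*}\phi_z$ for $E^*\subseteq E$. We write $\operatorname{Av}$ for the average over $(j,a)\in J\times A_b$, with functions on $G$ evaluated at $j+a$.

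The next proposition contains the only exceptional event that is not negligible. It determines the exponent.

**Proposition 3.** *Outside an event of probability at most $\exp(-vL_4+O(v))$, the following holds for all $b$, all $J$ of size $k$, all $\phi_0,\dots,\phi_{n_0-1}\in\Phi$, and all $E^*\subseteq E$ with $|E^*|\le\eta t$:*
$$\operatorname{Av}e^{-3\Lambda}\ge L_2^{-1/3},\qquad \operatorname{Av}\min(1,\Lambda^*)\le2\delta .$$

*Proof.* Condition on $E$ and fix one of the $e^{O(v)}$ choices. Put $\bar\Lambda(y)=k^{-1}\sum_{j\in J}\Lambda(j+y)$, and define $\bar\Lambda^*$ likewise. These functions do not depend on the key. Their sums over $G$ are at most $tv=O(p)$ and $\eta tv=O(\eta p)$, respectively.

The set $\{\bar\Lambda>L_3/10\}$ has density $O(1/L_3)$. By Lemma 1, it contains $(1-1/L_4)v$ or more elements of $A_b$ with probability at most
$$2^v\,O(1/L_3)^{(1-1/L_4)v}=\exp(-vL_4+O(v)).$$
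Otherwise, convexity gives
$$\operatorname{Av}e^{-3\Lambda}\ge\frac1v\sum_{a\in A_b}e^{-3\bar\Lambda(a)}\ge\frac{L_2^{-3/10}}{L_4}\ge L_2^{-1/3}.$$

The set $\{\bar\Lambda^*>\delta\}$ has density $O(\eta/\delta)$. Outside a negligible event it contains at most $\delta v$ elements of $A_b$, which gives the second inequality. ∎

We now replace the signs $1-2\alpha_z$ by the positive factors $1-2\phi_z$, one error at a time.

**Proposition 4.** *Fix a key, sets $A_b^*$ and admissible functions $\phi_b$ satisfying (2). Fix a set $D$ of at most $k$ positions and a function $F:G\to[0,1/(kv)]$ with $\sum F\le1$. Outside a negligible event over $E$, there is a set $E^*$ with $E\cap D\subseteq E^*\subseteq E$ and $|E^*|\le\eta t$ such that*
$$\Big\langle F,\prod_{z\in E\setminus E^*}(1-2\alpha_z)\prod_{z\in E^*}(1-2\phi_z)\Big\rangle=\Big\langle F,\prod_{z\in E}(1-2\phi_z)\Big\rangle+O(L_1v^{-1/8}).$$

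*Proof.* Let $z_1,\dots,z_t$ be the errors in the order drawn, and put $P_s=\prod_{r>s}(1-2\phi_{z_r})$. This function depends on future draws, so we first approximate it from a small family.

The functions $\omega_r=-\ln(1-2\phi_{z_r})$ take values in $[0,O(K/v)]$. Form a set $S$ by including each index independently with probability $v^{-1/4}$, and put
$$Q_s=\exp\Big(-v^{1/4}\sum_{r\in S,\ r>s}\omega_r\Big).$$
For fixed errors, $s$ and $x$, Hoeffding's inequality applied to the exponent shows that $|Q_s(x)-P_s(x)|>v^{-1/8}$ has probability $\exp(-\Omega(v^{1/4}/K^2))$. Hence some $S$ of size $O(v^{3/4})$ gives
$$|Q_s(x)-P_s(x)|\le v^{-1/8}\quad\text{for all }s,x. \tag{3}$$
The sequence $Q=(Q_s)$ is determined by $S$ and $(z_r)_{r\in S}$. So there is a family $\mathcal Q$ of $e^{o(v)}$ sequences of $[0,1]$-valued functions, independent of the errors, such that every error sequence satisfies (3) for some $Q\in\mathcal Q$.

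Fix $Q\in\mathcal Q$. Set $\psi_0=1$ and define recursively
$$g_s(z)=\langle F\psi_{s-1}Q_s,\ \alpha_z-\phi_z\rangle,\qquad B_s=D\cup\{z:|g_s(z)|>v^{-9/8}\},$$
$$\psi_s=\begin{cases}\psi_{s-1}(1-2\phi_{z_s})&\text{if }z_s\in B_s,\\ \psi_{s-1}(1-2\alpha_{z_s})&\text{otherwise.}\end{cases}$$
Then $|\psi_s|\le1$, and $B_s$ is determined by $z_1,\dots,z_{s-1}$. On each block, $g_s$ is a convolution. Parseval's identity and (2) give
$$\sum_zg_s(z)^2\le O(v^{3/2})\sum_xF(x)^2=O(L_1v^{-1/2}).$$
Therefore $|B_s|\le k+O(L_1v^{7/4})\le v^{-1/5}n$. By Lemma 1, outside a negligible event, every $Q\in\mathcal Q$ has at most $\eta t$ indices with $z_s\in B_s$.

On this event, choose $Q$ satisfying (3) and let $E^*=\{z_s:z_s\in B_s\}$. The difference to be bounded is
$$\langle F,\psi_tP_t-\psi_0P_0\rangle=-2\sum_{s:\,z_s\notin B_s}\langle F\psi_{s-1}P_s,\ \alpha_{z_s}-\phi_{z_s}\rangle .$$
Since $\langle F,\alpha_z+\phi_z\rangle\le2/k$, each inner product on the right has modulus at most $v^{-9/8}+2v^{-1/8}/k$. Summing over $s$ proves the claim. ∎

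**Proposition 5.** *Outside an event of probability at most $\exp(-vL_4+O(v))$, one majority iteration leaves fewer than $k$ discrepancies in every block.*

*Proof.* Choose $A_b^*$ and $\phi_b$ from Proposition 1 as functions of the key. For each $b$ and each $J$ of size $k$, let $D=\{b\}\times J$. Let $F(x)=1/(kv)$ if $x$ has exactly one representation $j+a$ with $(j,a)\in J\times A_b$, and $F(x)=0$ otherwise. Apply Proposition 4 to all these $e^{O(v)}$ choices, and also exclude the events of Propositions 2 and 3.

Fix $b$ and $J$, take the resulting $E^*$, and put $\sigma=\prod_{z\in E\setminus E^*}(1-2\alpha_z)$. All but a fraction $4\delta$ of the pairs $(j,a)$ have no special collision. Such a pair has $F(j+a)=1/(kv)$, so $\operatorname{Av}h=\langle F,h\rangle+O(\delta)$ whenever $|h|\le1$. Such a pair also satisfies $\chi_E((b,j),a)=\sigma(j+a)$. Here we use that an error at $(b,j)$ belongs to $E^*$, so that neither side counts it.

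We have $0\le1-\prod_{z\in E^*}(1-2\phi_z)\le2\min(1,\Lambda^*)$. Propositions 3 and 4 now yield
$$\begin{aligned}
\frac1{kv}\sum_{j\in J}\Sigma_E(b,j)&=\operatorname{Av}\sigma+O(\delta)\\
&=\operatorname{Av}\Big[\sigma\prod_{z\in E^*}(1-2\phi_z)\Big]+O(\delta)\\
&=\operatorname{Av}\prod_{z\in E}(1-2\phi_z)+O(\delta)\\
&\ge\operatorname{Av}e^{-3\Lambda}-O(\delta)\ \ge\ L_2^{-1/3}-O(L_2^{-1/2})\ >\ 0 .
\end{aligned}$$
By (1), every set of $k$ positions in a block contains one that is not a discrepancy after the iteration. ∎

### D. Second Iteration of the Bit-Flipping Decoder

**Theorem 1.** *In the setting of Section II, two majority iterations have*
$$\mathrm{DFR}\le\exp\big(-v\ln\ln\ln\ln n+O(v)\big).$$

*Proof.* Exclude the events of Propositions 2 and 5. The set $D$ of discrepancies after the first iteration has $|D|\le n_0k$. Apply Proposition 2 to this $D$, with $J=\{j\}$ and with $E^*$ and all $A_{b'}^*$ empty. At most $4\delta v$ checks of $(b,j)$ involve another element of $D$. Hence $\Sigma_D(z)\ge(1-8\delta)v>0$ for every $z$, and the second iteration leaves no discrepancy. ∎

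## IV. Lower Bounds on the Decoding Failure Rate

We now show that Theorem 1 is tight, and that other thresholds do not improve it.

**Theorem 2.** *In the setting of Section II, with probability at least*
$$\exp\big(-(1+o(1))\,v\ln\ln\ln\ln n\big),$$
*the key and the error are such that two iterations fail for every pair of thresholds in $(v/2,v]$.*

The following informal account explains the four logarithms. With probability $e^{-O(v)}$, we can prescribe enough key and error elements to invert every check in an interval of relative length $L_1^{-O(1)}$. At a similar cost, $v/L_2$ key elements fit into such an interval. The corresponding checks of a position outvote its other checks once those have bias below $1/L_2$. This takes about $L_3$ errors per check, which requires concentrating the key by a factor of about $L_3$. The probability of that is about $L_3^{-v}$.

### A. Two Instrumental Lemmas

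**Lemma 2.** *Let $S,B\subseteq G$ be disjoint, with $|S|\ge2v$. Let $X$ be a uniform subset of $S$ of a given size, with $|X|+|B|\le v$. With probability $1-o(1)$, for every $d\ne0$ there are $O(L_1+v^2/|S|)$ pairs $a,a'\in X\cup B$, not both in $B$, with $a'-a=d$.*

*Proof.* Reveal $X$ one element at a time. Each element completes at most two pairs, and completes any with conditional probability at most $4v/|S|$. Apply the Chernoff bound and a union bound over $d$. ∎

**Lemma 3.** *Let $A',B\subseteq G$ satisfy $|(A'+d)\cap B|\le L_1^9$ for all $d\ne0$. Let $i_1,\dots,i_m$, with $m\le t$, be independent random elements of $G$, possibly constant. Let $\xi_s(j,a)$ be the indicator that $i_s\neq j$ and $j+a\in i_s+B$, and let $\pi_s(j,a)$ be its mean. With probability at least $1-e^{-v^{1/4}}$, all $j\in G$ satisfy*
$$\Big|\sum_{a\in A'}\prod_s(1-2\xi_s(j,a))-\sum_{a\in A'}\prod_s(1-2\pi_s(j,a))\Big|\le v^{2/3}.$$

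*Proof.* The second sum is the mean of the first. Changing one $i_s$ changes the first by at most $4L_1^9$. Apply McDiarmid's inequality and a union bound over $j$. ∎

In both constructions below, all errors lie in block $0$. We identify its positions with $G$ and write $A=A_0$. We obtain rare keys and errors by restricting individual draws. Requiring a draw to lie in a set $S$ with $|S|\ge2\max(v,t)$ has conditional probability at least $|S|/(2n)$. Prescribing an unused value has conditional probability at least $1/n$. Given such restrictions, the draws are distributed as independent uniform elements of their sets, conditioned on being distinct.

### B. Two Iterations

*Proof of Theorem 2.* Put
$$q=\lfloor v/L_1^4\rfloor,\qquad R=q^2,\qquad M=\lfloor p/(L_3L_4)\rfloor,\qquad g=\lfloor v/L_2\rfloor .$$
Thus $R=o(M)$ and $M=o(p)$. Choose $\Delta\in[100M,101M)$ with $\Delta\equiv10R\pmod{20R}$.

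*The key.* Let $A=X\cup Y\cup Z\cup W$, where:

- $Y$ is a uniform $g$-subset of $10M+[0,R)$;
- $Z=10M+5R+[0,q)$;
- $W=\{\lfloor p/2\rfloor+20Ru:0\le u<\lfloor p/(200R)\rfloor\}$, so that $|W|=O(L_1^8)$;
- $X$ is a uniform subset of $[0,M)$ of the remaining size, which is $(1-o(1))v$.

Since $g\ln(n/R)=O(v)$, these restrictions have probability at least $\exp(-v\ln(L_3L_4)-O(v))$.

Put $A'=X\cup Y$. Apply Lemma 2 first to $Y$, with $B=Z\cup W$, and then to $X$, with $B=Y\cup Z\cup W$. With probability $1-o(1)$, each nonzero difference is realized by $O(L_1)$ pairs in $A$ with a member in $X$, and by at most $L_1^9$ pairs with a member in $A'$. Fix such an $A$.

*The error.* Let $T=\{0,q,\dots,(3q-1)q\}$ and $j^*=\Delta+6R$. Prescribe the errors $T^+=T\cup(\Delta+T)\cup\{j^*\}$. With $m=\lceil12ML_3/v\rceil=O(v/L_4)$, place the other errors as follows:

- $m$ errors in $[-3M,3M)$, and $m$ errors in $\Delta+[-3M,3M)$;
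- $\lfloor M/v\rfloor$ errors, called *shields*, in $\Delta+[6M,14M)$;
- all remaining errors in $[p/5,\ p/5+p/1000)$.

Since $m\ln(n/M)=O(v)$, these restrictions have probability $e^{-O(v)}$.

First regard the random errors as independent, and apply Lemma 3 to all errors with $B=A$. The errors are distinct with probability at least $\exp(-O(mt/M)-O(1))=e^{-O(L_3)}$. So the conclusion still holds with probability $1-o(1)$ after conditioning on distinctness.

Let $\varepsilon(j,a)=\pm1$ be the product of the factors coming from $T^+$. Let $\lambda(j,a)$ be the sum of $\pi_s(j,a)$ over the random errors. Each of these terms is $o(1)$, and $\lambda(j,a)=O(L_3)$. We obtain, for all $j$,
$$\Sigma_E(j)=\sum_{a\in A'}\varepsilon(j,a)\,e^{-(2+o(1))\lambda(j,a)}+O(v/L_1^4). \tag{4}$$

*The initial counters.* Put $I=(-R,8R)$ and $V=[5R,7R)$. We claim that:

1. $\Sigma_E(j)>0$ for $j\notin I\cup(\Delta+I)$;
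2. $\Sigma_E(j)\le-0.9g$ for $j\in V$;
3. $|\Sigma_E(j)|\le0.8g$ for $j\in\Delta+[-2M,2M)$, and $\Sigma_E(j^*)\le-0.7g$.

For claim 1, count the solutions of $j+a=i+a'$ with $i\in T^+\setminus\{j\}$, $a\in A'$ and $a'\in A$. There are $O(qL_1)$ with $a$ or $a'$ in $X$. There are $O(q)$ with $a\in Y$ and $a'\in W$, by the spacing of $W$. There are at most $L_1^9$ with $i=j^*$. Any other solution has $a\in Y$ and $a'\in Y\cup Z$, and forces $j\in I\cup(\Delta+I)$. So $\varepsilon(j,a)=1$ for all but $O(v/L_1^3)$ elements $a$, and (4) gives
$$\Sigma_E(j)\ge vL_2^{-O(1)}-O(v/L_1^3)>0.$$

For the other claims, let $j$ lie in $[-2M,2M)$ or in $\Delta+[-2M,2M)$. If $a\in X$, then $j+a-X$ lies in the interval that contains the corresponding $m$ errors. Hence $\lambda(j,a)\ge m(|X|-1)/(6M)\ge L_3$. The terms of (4) with $a\in X$ therefore total at most $vL_2^{-2+o(1)}=o(g)$ in modulus. It remains to consider $a\in Y$.

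The sums from $T$ and $Z$ cover $10M+[5R,8R)$ exactly once, and no other sum from $T^+$ and $A$ lies in that interval. So $\varepsilon(j,a)=-1$ for $j\in V$ and $a\in Y$. Only the first group of $m$ random errors can reach these checks, and only through $Y\cup Z$. Thus $\lambda(j,a)\le m(g+q)/(6M)=o(1)$, which proves claim 2.

If $j\in\Delta+[-2M,2M)$ and $a\in Y$, each shield has $\pi_s(j,a)=|X|/(8M)$. The other random errors contribute $o(1)$, as before. So $\lambda(j,a)=1/8+o(1)$. Moreover $\varepsilon(j^*,a)=-1$, by the translated covering. Claim 3 follows from $0.7<e^{-1/4}<0.8$.

We need one more property. No shield is involved in a check of $j^*+X$, so the number of incidences between shields and the checks $j^*+A'$ has mean at most $g/8$. Each shield contributes at most $L_1^9$. By Hoeffding's inequality and the same conditioning, we may assume that this number is at most $g/8+v^{2/3}$. Fix such an $E$.

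*The other blocks.* The initial syndrome is supported on $E+A$, which has at most $p/1000+o(p)$ elements. The set
$$\Omega=(V+W)\setminus(E+W)$$
has $p/100-o(p)$ elements. Require $A_1\subseteq\Omega$, which has probability $e^{-O(v)}$, and leave any further blocks uniform. Each initial counter outside block $0$ is then hypergeometric with mean at most $v/9$. With probability $1-o(1)$, all of them are below $v/2$.

Together, our requirements have probability at least
$$\exp(-v\ln(L_3L_4)-O(v))=\exp(-(1+o(1))vL_4).$$
By (1) and claim 1, the first iteration flips only positions of block $0$ that lie in $E\cup I\cup(\Delta+I)$. Let $D$ be the set of discrepancies after it. There are two cases.

*Case $\mathtt{th}_{(1)}\le v/2+0.45g$.* By claim 2,
$$V\setminus E\subseteq D\subseteq E\cup I\cup(\Delta+I).$$
Take $x\in\Omega$. It lies neither in $D+(A\setminus W)\subseteq[-3M,0.21p]$ nor in $E+W$. By the choice of $\Delta$, the translates of $I$ and $\Delta+I$ by elements of $W$ are pairwise disjoint. So check $x$ involves exactly one element of $D$. All $v$ checks of position $(1,0)$ are thus unsatisfied, and the second iteration wrongly flips it.

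*Case $\mathtt{th}_{(1)}>v/2+0.45g$.* By claim 3, the first iteration flips nothing in $\Delta+[-2M,2M)$, so $j^*\in D$. Any position of block $0$ involved in a check of $j^*+A'$ lies in one of
$$\Delta+(-2M,2M),\qquad \Delta\pm10M+(-2M,2M),\qquad [0.39p,\,0.51p].$$
The only flipped positions in these sets are shields. Therefore
$$\Sigma_D(j^*)\le-0.7g+2(g/8+v^{2/3})+2|Z\cup W|<0 .$$
By (1), the second iteration does not correct $j^*$. ∎

### C. Any Fixed Number of Iterations

The preceding proof does not follow the decoder beyond its second iteration. For more iterations, we use a rarer configuration in which a whole region has no counter above $v/2$.

**Theorem 3.** *Fix $N\ge1$. In the setting of Section II, with probability at least*
$$\exp\big(-(1+o(1))\,v\ln\ln n\big),$$
*the key and the error are such that $N$ iterations fail for every sequence of thresholds in $(v/2,v]$.*

*Proof.* Now put
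$$M=\lfloor p/(L_1L_2)\rfloor,\quad M'=(N+3)M,\quad g=\lfloor v/L_1\rfloor,\quad m=\lceil M'L_2/v\rceil=O(v/L_1).$$
Let $T=\{0,1,3\}$ and $\Gamma=\{4+11u:0\le u<g\}$. Take $A=X\cup(\Gamma+T)$, where $X$ is a uniform set of $v-3g$ multiples of $11$ in $[0,M)$. This restriction has probability at least $\exp(-v\ln(L_1L_2)-O(v))$. Fix an $X$ that satisfies the conclusion of Lemma 2.

Draw a list $U$ of $m$ independent uniform multiples of $11$ in $[-M',M']$. With probability $1-o(1)$, they are distinct, one of them lies in $[-M,M]$, and the conclusion of Lemma 3 holds with $A'=X$ for both $B=X$ and $B=\Gamma$. Fix such a $U$. Prescribe the errors $U+T$, and require the others to lie in $[p/5,3p/10)$. This has probability $e^{-O(v)}$.

Identify sets with polynomials over $\mathbb F_2$. Since $(1+x+x^3)^2=1+x^2+x^6$, the syndrome near the origin is
$$UX\,(1+x+x^3)+U\Gamma\,(1+x^2+x^6).$$
Modulo $11$, the first term is supported on the classes $0,1,3$ and the second on the classes $4,6,10$. We claim that each $j$ with $|j|\le(N+1)M$ has initial counter below $v/2$.

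- Suppose $j\equiv0,1,3$. The checks $j+X$ see a shifted copy of $UX$. In Lemma 3 with $B=X$, we have $\sum_s\pi_s\ge mv/M'\ge L_2$. The numbers of satisfied and unsatisfied checks in $j+X$ therefore differ by at most $v/L_1^2+v^{2/3}=o(g)$. An error at $j$ only exchanges these two numbers. The other $3g$ checks are divided equally among the classes $\{4,5,7\}$, $\{5,6,8\}$ or $\{7,8,10\}$, respectively, so at most $g$ are unsatisfied. Hence $\mathtt{upc}_j\le v/2-g/2+o(g)$.
- Suppose $j\equiv4,6,10$. The checks $j+X$ see a shifted copy of $U\Gamma$. In Lemma 3 with $B=\Gamma$, we have $\sum_s\pi_s=O(mg/M')=o(1)$. Hence $\mathtt{upc}_j=o(v)$.
- For the other classes, all checks in $j+X$ are satisfied, so $\mathtt{upc}_j\le3g$.

Let $\Omega=[-3M',3M']\cup[p/5-M',3p/10+M']$, a set of size at most $p/9$. With probability $1-o(1)$, each $A_b$ with $b\ge1$ has fewer than $v/2$ elements in every translate of $\Omega$. Assume this holds.

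Two positions of block $0$ share a check only if their distance is less than $M$. Induction on $r\le N$ now gives three facts, whatever the thresholds. First, iteration $r$ flips nothing outside block $0$, because the syndrome before it is supported on $\Omega$. Second, all discrepancies after it are within distance $rM$ of $E$, which keeps the syndrome in $\Omega$. Third, it flips no $j$ with $|j|\le(N+2-r)M$, because the counter of such a position has not yet changed. The error in $U\cap[-M,M]$ is therefore never corrected. ∎

### D. On the Use of Regular Codes as a Model

For comparison, we bound the DFR on Gallager's $(v,w)$-regular ensemble [2]. Here $w$ divides $n$, and the checks are the parts of $v$ independent uniform partitions of the positions into sets of size $w$.

**Proposition 6.** *If $v,w,t=\Theta(\sqrt n)$, two majority iterations on Gallager's ensemble have $\mathrm{DFR}\le\exp(-\Omega(v\ln n))$.*

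*Proof.* Fix $E$, and put $k=\lceil n^{1/4}\rceil$ and $\rho=e^{-2wt/n}=\Theta(1)$. In one partition, let $\chi(j)=(-1)^u$, where $u$ is the number of errors other than $j$ in the part containing $j$.

Distinct positions $j,j'$ lie in different parts with probability $1-O(n^{-1/2})$. Given this, place the other errors one at a time. Each joins a given one of these two parts with probability $w/n+O((1+u')/n)$, where $u'$ is the number already placed there and $\mathbb Eu'=O(1)$. Coupling with independent placements gives
$$\mathbb E\chi(j)=\rho+O(n^{-1/2}),\qquad \mathbb E\chi(j)\chi(j')=\rho^2+O(n^{-1/2}).$$
By Chebyshev's inequality, the average of $\chi$ over a fixed $k$-set is below $\rho/2$ with probability $O(n^{-1/4})$. If all $k$ positions are discrepancies after the first iteration, this must occur in at least $\rho v/3$ of the independent partitions. So $k$ or more discrepancies remain with probability at most $n^k2^vO(n^{-1/4})^{\rho v/3}$.

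For fixed $j$ and $D$ with $|D|<k$, the part containing $j$ meets $D\setminus\{j\}$ with probability $O(n^{-1/4})$. The probability that this happens in at least $v/2$ partitions for some $j$ and $D$ is at most $n^{k+1}2^vO(n^{-1/4})^{v/2}$. Both bounds are $\exp(-\Omega(v\ln n))$, and outside these two events decoding succeeds. ∎

When $v$ divides $p$ and $w=n_0v$, both ensembles consist of $(v,w)$-regular matrices of size $p\times n$. By Theorem 2 and Proposition 6, their exponents for two majority iterations differ by a factor $\Omega(L_1/L_4)$. Consequently, no estimate that depends only on $n,v,w,t$ and the thresholds can give the right order of $\ln\mathrm{DFR}$ for both.

## V. Concluding Remarks

For uniformly random QC-MDPC keys with a fixed number of blocks and $v,t=\Theta(\sqrt n)$, we proved that two majority iterations have failure exponent $(1+o(1))v\ln\ln\ln\ln n$. No two-iteration rule with thresholds above $v/2$ does better. Asymptotically, this meets the correctness requirement of IND-CCA2 proofs without heuristics, but by a much smaller margin than regular codes suggest.

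The proofs need very large $n$, and they do not decide the numerical estimates of [1] or [10]. The keys in our lower bounds contain long arithmetic progressions, so those bounds do not apply to a key generation procedure that rejects them. For a fixed number $N\ge3$ of majority iterations, Theorems 1 and 3 place the exponent between $(1-o(1))v\ln\ln\ln\ln n$ and $(1+o(1))v\ln\ln n$. Its order remains open.
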